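# Near-optimal reductions for the quadratic assignment problem in linear time

Claude

*Autonomous unpublished manuscript*

Reduction schemes strengthen the Gilmore–Lawler bound by rewriting the costs of a quadratic assignment problem. The best value they can reach is the Adams–Johnson bound, the optimum of a linear program with $\Theta(n^4)$ variables. We show that, for fixed $\varepsilon>0$ and all $n\times n$ flow and distance matrices with entries in $[0,1]$, a reduction whose bound is within $\varepsilon n^2$ of this value can be found in $O(n^2)$ operations. For general costs in $[-1,1]$, the same accuracy takes $2^{O(1/\varepsilon)}n^4\log n$ operations, which is nearly linear in the input. Both results rest on a stability theorem for the linear program that does not deteriorate with $n$. The constant in the $O(n^2)$ bound is a tower function of $1/\varepsilon$. We prove that a tower is unavoidable for methods that work from a separately computed summary of the flow matrix.

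**Keywords:** Quadratic assignment problem, lower bound, reduction, linear programming relaxation.

**AMS subject classifications:** 68Q25, 90B80, 90C27.

## 1. Introduction

Let $A=(a_{ik})$ and $B=(b_{jl})$ be real $n\times n$ matrices with zero diagonals, where $n\ge3$. The quadratic assignment problem (QAP) in Koopmans–Beckmann form asks for a permutation $p$ minimizing

$$\sum_{i\ne k}a_{ik}b_{p(i)p(k)} .$$

Here $A$ holds the flows between facilities and $B$ the distances between locations. We write $f^*(A,B)$ for the minimum. In Lawler's form, the products $a_{ik}b_{jl}$ are replaced by arbitrary costs $c(i,j,k,l)$.

The Gilmore–Lawler bound (GLB) [11,19] takes $O(n^3)$ operations. Li, Pardalos, Ramakrishnan and Resende [20] strengthened it by splitting $A=A_1+A_2$ and $B=B_1+B_2$, and asked which splitting gives the largest bound. They chose theirs by a variance heuristic. They also set aside the reformulation bounds of [5,6,9] as too expensive. All these methods have a common ceiling, the Adams–Johnson bound $\mathrm{AJ}$ [1,17]. The underlying question is whether this ceiling can be reached at the price of GLB.

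We show that it can, up to a small additive error and for large $n$. Let $\rho(A)$ be the difference between the largest and smallest off-diagonal entries of $A$. Put $\mathrm{tow}(0)=1$ and $\mathrm{tow}(h+1)=2^{\mathrm{tow}(h)}$, rounding real arguments down. We count arithmetic operations and comparisons.

- For every $A$ and $B$, we compute a reduction and a valid lower bound of at least $\mathrm{AJ}-\varepsilon n^2\rho(A)\rho(B)$. This takes $2^{O(1/\varepsilon)}n^2+\mathrm{tow}(2^{O(1/\varepsilon)})$ operations (theorem 4.4). For fixed $\varepsilon$, the work is linear in the input.
- For Lawler's form with $|c|\le1$, error $\varepsilon n^2$ takes $2^{O(1/\varepsilon)}n^4\log n$ operations (theorem 4.3).
- Any method that attains the first accuracy from $B$ and a summary of $A$ needs, for some $n$, summaries of length $\mathrm{tow}(\Omega(\varepsilon^{-1/9}))$ (corollary 3.1).

The error is additive, so the results are informative for dense instances. Our reductions apply several splittings at once, and we do not determine the best single splitting. The constants are too large for the algorithms to be used as stated.

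Section 2 reviews earlier bounds. Section 3 proves the limitation on summaries. Section 4 develops the new bounds, and section 5 applies them to random and grid instances.

## 2. Previous lower bounds

### 2.1. GILMORE–LAWLER BOUND

Put $N=n(n-1)$ and $\Omega=\{(i,j,k,l): i\ne k,\ j\ne l\}$. For a function $g$ on $\Omega$, write

$$g^T(i,j,k,l)=g(k,l,i,j),\qquad \bar g=(g+g^T)/2 .$$

We call $g$ *symmetric* if $g=g^T$. For a probability distribution $y$ on $\Omega$, let $E_yg$ be the mean of $g$. Let $y_p$ be uniform on the $N$ points $(i,p(i),k,p(k))$. The cost of $p$ is then $N E_{y_p}c$.

Let $Y$ be the set of distributions $y$ for which some doubly stochastic matrix $x$ satisfies

$$\sum_l y(i,j,k,l)=\frac{x_{ij}}N\quad(k\ne i),\qquad \sum_k y(i,j,k,l)=\frac{x_{ij}}N\quad(l\ne j).\tag{2.1}$$

GLB solves one linear assignment problem for each pair $(i,j)$, and one more over the resulting values. By Birkhoff's theorem,

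$$\mathrm{GLB}(c)=N\min_{y\in Y}E_yc .$$

Under every $y\in Y$, each of the pairs $(i,k)$ and $(j,l)$ is uniformly distributed.

### 2.2. REDUCTIONS AND THE ADAMS–JOHNSON BOUND

A *reduction* of $c$ is a cost function $c'$ with $\bar{c'}=\bar c$. It gives every permutation the same cost as $c$, so $\mathrm{GLB}(c')$ is a lower bound. For $c=a_{ik}b_{jl}$, a reduction *with $r$ splittings* has the form

$$c'=a_{ki}b_{lj}+\sum_{s=1}^r\left(X^s_{ik}Z^s_{jl}-X^s_{ki}Z^s_{lj}\right).\tag{2.2}$$

The bounds in theorem 4.1 of [20] are the case $r=1$, $X^1=A_1$, $Z^1=B_1$.

The Adams–Johnson bound is

$$\mathrm{AJ}(c)=N\min\{E_yc: y\in Y,\ y=y^T\}.$$

Every reduction satisfies $\mathrm{GLB}(c')\le \mathrm{AJ}(c)\le f^*$. Let $\mathcal W$ be the space of functions

$$W=u(i,j,k)+v(i,j,l)+\alpha(i)+\beta(j),$$

where $u$ sums to zero over $k\neq i$, $v$ sums to zero over $l\ne j$, and $\alpha,\beta$ sum to zero. A distribution belongs to $Y$ exactly when it annihilates $\mathcal W$. Linear programming duality gives

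$$\mathrm{AJ}(c)=N\max_{W\in\mathcal W}\ \min_{\omega\in\Omega}\ (\bar c+\bar W)(\omega).\tag{2.3}$$

For an optimal $W$, the reduction $c'=\bar c+(W^T-W)/2$ satisfies $c'+W=\bar c+\bar W$. Hence $\mathrm{GLB}(c')=\mathrm{AJ}(c)$, and AJ is the value of the best reduction. These facts go back to [1,9].

### 2.3. OTHER RELATED WORK

AJ has been computed by interior point methods [21], dual ascent [1,15,17] and Sinkhorn-type scaling [18]. We know of no earlier algorithm with guaranteed accuracy whose running time is nearly linear even in the $n^4$ variables of the program. Semidefinite bounds [16] are stronger and more expensive, and we make no claim about them.

Arora, Frieze and Kaplan [3] approximate $f^*$ itself within $\varepsilon n^2$ for bounded data, in time $n^{O(\varepsilon^{-2}\log n)}$. Polynomial time is known under restrictions, such as distances with bounded covering numbers [8] or bounded VC dimension [7].

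Several of our tools are borrowed. The plan of proving stability and then using a first-order method follows Altschuler, Weed and Rigollet [2], who treat the transportation problem. Expansion of a dual solution around a reference point is used by Gladkov, Kolesnikov and Zimin [12]. Exact compression of linear programs by colour refinement is studied in [14]. Our approximate partitions are essentially the degree-regular partitions for which Garbe and Hladký [10] proved a tower lower bound, and we construct them by an entropy argument as in Tao [22]. The layered example below is in the spirit of [10,13].

## 3. Short summaries do not suffice

Our algorithm will compress $A$ and $B$ separately. We first show how much information any such compression must keep.

**THEOREM 3.1**

There is a constant $c_0>0$ with the following property. For every sufficiently small $\varepsilon$, there are an order $n\ge\mathrm{tow}(c_0\varepsilon^{-1/9})$ and a family of at least $2^{n^{1/3}}$ matrices of order $n$ with entries in $[0,1]$, any two of which can be named $A,A'$ so that

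$$\mathrm{AJ}(A',-A)>f^*(A,-A)+\varepsilon n^2 .$$

*Proof*

Fix an integer $R\ge2$. Let $K_0$ be a power of two in $[100R^2,200R^2]$. Let $K_{h+1}$ be the largest power of two not exceeding $\exp(K_h/(6R))$. By induction, $K_h\ge100R^2$ and $K_{h+1}\ge4^{\sqrt{K_h}}$. In particular $\sqrt{K_h}\ge\mathrm{tow}(h)$.

By Chernoff's bound, a random word in $\{1,\dots,2R\}^K$ agrees with a given word in at least $K/R$ positions with probability at most $\exp(-K/(6R))$. For $h=1,\dots,R$, a greedy choice therefore gives a set $C_h$ of $K_h$ words of length $K_{h-1}$, any two of which differ in more than a fraction $1-1/R$ of the positions.

Let $n=(R+1)K_{R-1}$, and divide the indices into equal *levels* $0,\dots,R$. Divide each level $h<R$ into $K_h$ equal classes, and let level $R$ be a single class. For $1\le h<R$, attach the words of $C_h$ bijectively to the classes of level $h$. Attach a word $w\in C_R$ to level $R$. The positions of a word are indexed by the classes one level below.

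Give each pair $(i,k)$, $i\neq k$, a label with two parts.

- The *tag* is the class of $i$ if $i$ is in level 0, and the level of $i$ otherwise.
- The *symbol* is the letter of the word of $i$ at the class of $k$, if $k$ is one level below $i$. Otherwise it is 1.

There are $Q=O(R^3)$ labels. Encode them by equally spaced numbers in $[0,1]$ to obtain a matrix $A_w$. The family has $K_R\ge4^{\sqrt{K_{R-1}}}\ge 2^{n^{1/3}}$ members.

Take distinct members $A,A'$ and a symmetric $y\in Y$. Draw $(i,j,k,l)$ from $y$, and let $\mu=\Pr(a'_{ik}\ne a_{jl})$. Call $(i,j)$ *wrong* if $i$ and $j$ are in different classes or $i$ is in level $R$. Let $e_h$ be the probability that $(i,j)$ is wrong, given that $i$ is in level $h$. Then $e_R=1$, and the tags give $e_0\le(R+1)\mu$.

Consider the event that $i$ is in level $h+1$ and $k$ is in level $h$. It has probability $\lambda\ge(R+1)^{-2}$. By (2.1) and symmetry, conditionally on this event $(i,j)$ is wrong with probability $e_{h+1}$, and $(k,l)$ is wrong with probability $e_h$. Moreover, $k$ is uniform on level $h$ given $(i,j)$.

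Suppose $(i,j)$ is wrong. If $j$ is not in level $h+1$, the tags differ. Otherwise the two words differ at the class of $k$ with probability at least $1-1/R$. In that case either $(k,l)$ is wrong or the symbols differ. Hence

$$(1-1/R)\lambda e_{h+1}\le\mu+\lambda e_h .$$

Since $(1-1/R)^{-R}\le4$, we obtain $1=e_R\le4(R+1)^3\mu$.

Name the matrices so that $\|A'\|\le\|A\|$ in the Frobenius norm. Then

$$NE_y(-a'_{ik}a_{jl})=\frac N2E_y(a'_{ik}-a_{jl})^2-\frac{\|A'\|^2+\|A\|^2}2\ge\frac{N\mu}{2Q^2}-\|A\|^2 .$$

The identity permutation shows that $f^*(A,-A)\le-\|A\|^2$. The gap is thus $\Omega(n^2R^{-9})$. Take $R$ to be a sufficiently small multiple of $\varepsilon^{-1/9}$. □

**COROLLARY 3.1**

Let $\varepsilon$ and $n$ be as above. Suppose a procedure computes, from $B$ and a summary depending only on $A$, a number between $\mathrm{AJ}(A,B)-\varepsilon n^2\rho(A)\rho(B)$ and $f^*(A,B)$, for all $A,B$ of order $n$. Then some summary has $\Omega(n^{1/3})$ bits.

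*Proof*

If two members $A,A'$ of the family had the same summary, the procedure would return the same number for $(A,-A)$ and $(A',-A)$. This contradicts the theorem. □

## 4. The new bounds

There are three things to establish.

(**A**) A nearly feasible solution of the Adams–Johnson program cannot cost much less than AJ.

(**B**) A good reduction can be computed from an approximate quotient of the instance.

(**C**) Every Koopmans–Beckmann instance has such a quotient, of size independent of $n$.

### 4.1. STABILITY OF THE LINEAR PROGRAM

The difficulty in (**A**) is that we have no bound on the optimal multipliers in (2.3) that is uniform in $n$. A small violation of (2.1) could therefore have a large effect. We expand the dual solution around a random point and truncate all the terms at a random height.

For $\omega,\omega'\in\Omega$ and $S\subseteq\{1,2,3,4\}$, let $\omega^S$ be $\omega$ with its coordinates in $S$ replaced by those of $\omega'$.

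**LEMMA 4.1**

Let $G\ge0$ be symmetric, with $E_{y_p}G=\gamma$ for every permutation $p$. Fix $p$, draw $\omega$ from $y_p$, and independently draw $\omega'$ uniformly from $\Omega$. For every nonempty $S$,

$$\Pr(\omega^S\notin\Omega)\le 2/n,\qquad E\left[G(\omega^S);\ \omega^S\in\Omega\right]\le4\gamma .$$

*Proof*

The first and third coordinates of $\omega^S$ can coincide only if exactly one of them comes from $\omega'$. They then do so with probability $1/n$. The same holds for the second and fourth. This proves the first claim.

Suppose that $S$ meets both $\{1,2\}$ and $\{3,4\}$. The kept coordinates take any given values with probability at most $1$, $1/n$ or $1/N$, according as there are 0, 1 or 2 of them. The corresponding bounds for the replaced coordinates are $1/N^2$, $1/(nN)$ and $1/N$. So every point of $\Omega$ has probability at most $1/N^2$. The uniform distribution on $\Omega$ is the average of all the $y_p$. The expectation is therefore at most $\gamma$.

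Now suppose that $S\subseteq\{3,4\}$. Then $\omega^S$ has the form $(i,p(i),k,l)$, and each such point has probability at most $1/(nN)$. Obtain a random permutation $\sigma$ from $p$ by choosing $\nu=\lfloor n/2\rfloor+1$ facilities uniformly and shuffling their locations. Let $k\ne i$ and $l\ne p(i)$. Considering the event that $k$ and $p^{-1}(l)$ are chosen and $i$ is not, we get

$$\Pr(\sigma(i)=p(i),\ \sigma(k)=l)\ge\frac{(n-\nu)\nu(\nu-1)}{n(n-1)(n-2)}\cdot\frac1\nu\ge\frac1{4n}.$$

The average of $y_\sigma$ thus gives each such point mass at least $1/(4nN)$. The expectation is at most $4\gamma$. The case $S\subseteq\{1,2\}$ follows by symmetry. □

**THEOREM 4.1**

Let $|c|\le1$, let $y$ be a symmetric distribution on $\Omega$, and let $x$ be doubly stochastic. Suppose each of the two families of equations (2.1) holds with total absolute error at most $\delta$. Then, for every integer $R\ge1$,

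$$E_yc\ \ge\ \frac{\mathrm{AJ}(c)}N-\frac{4000}R-500\cdot2^R\left(\delta+\frac1n\right).$$

*Proof*

Let $W$ attain the maximum in (2.3). Put $\gamma=1-\mathrm{AJ}(c)/N\in[0,2]$ and $G=\gamma+\bar W$. Then

$$0\le1-\bar c\le\min(G,2),\tag{4.1}$$

and $G$ satisfies the hypotheses of lemma 4.1.

Write $x$ as a convex combination of permutation matrices, and let $y^\circ$ be the same combination of the $y_p$. Then $y^\circ$ is symmetric, satisfies (2.1) exactly, and has $E_{y^\circ}G=\gamma$. Since both distributions are symmetric, all four three-coordinate marginals of $y$ are within $\ell_1$-distance $\delta$ of those of $y^\circ$.

Fix $\omega'\in\Omega$ and $T\ge2$. For nonempty $S$, put $G_S(\omega)=G(\omega^S)$ if $\omega^S\in\Omega$, and $G_S(\omega)=\infty$ otherwise. Each $G_S$ depends on at most three coordinates of $\omega$. Define

$$H=\sum_{S\ne\emptyset}(-1)^{|S|+1}\min(G_S,T),\qquad \chi=\sum_{S\ne\emptyset}\mathbf 1[G_S>T].$$

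The function $G$ is a sum of terms, each of which omits a coordinate. Hence $\sum_S(-1)^{|S|}G(\omega^S)=0$ whenever all sixteen points $\omega^S$ lie in $\Omega$. In particular, $H=G$ wherever $\chi=0$. Everywhere we have $-7T\le H\le8T$ and $G\ge0$. Therefore

$$\min(G,2)\ \le\ H+8T\chi\ \le\ G+16T\chi .$$

The middle expression is a sum of fifteen functions. Each depends on at most three coordinates and has absolute value at most $9T$. Its means under $y$ and $y^\circ$ thus differ by at most $135T\delta$, and so

$$E_y\min(G,2)\le\gamma+16T\,E_{y^\circ}\chi+135T\delta.\tag{4.2}$$

Now choose $\omega'$ uniformly from $\Omega$, and $T$ uniformly from $\{2,4,\dots,2^R\}$. For every finite $g\ge0$ we have $\sum_{r=1}^R2^r\mathbf 1[g>2^r]\le2g$. By lemma 4.1, the average of $T E_{y^\circ}\chi$ is at most

$$15\left(\frac{8\gamma}R+\frac{2\cdot2^R}n\right)\le\frac{240}R+\frac{30\cdot2^R}n .$$

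Average (4.2), and use (4.1) together with $E_yc=E_y\bar c$. □

### 4.2. COMPUTING THE REDUCTION

A *type system* on the facilities consists of a partition of the facilities into *classes*, and a partition of the ordered pairs $(i,k)$, $i\ne k$, into *types*. We require two properties.

- The first elements of all pairs in a type $s$ lie in one class $U(s)$.
- The reversals of the pairs in a type form a type.

Let $P_i$ be the distribution of the type of $(i,k)$ for a uniform $k\ne i$. Let $P_U$ be the average of $P_i$ over a class $U$. The *irregularity* of the system is

$$\iota_A=\frac1n\sum_U\sum_{i\in U}\|P_i-P_U\|_1 .$$

For the locations we use the corresponding notation $V$, $t$, $V(t)$, $Q_j$, $Q_V$ and $\iota_B$. Put $\iota=\iota_A+\iota_B$.

The *cell* $(s,t)$ consists of the points of $\Omega$ with $(i,k)\in s$ and $(j,l)\in t$. Transposition permutes the cells. Throughout this subsection, $|c|\le1$ and $c$ is constant on each cell.

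Let $q$ be a distribution on the cells. Denote its marginals by $q(s,V)$, $q(U,t)$, $q(U,V)$ and so on, where a class stands for all the types starting in it. The *defect* of $q$ is

$$\begin{aligned}D(q)={}&\sum_{s,V}\left|q(s,V)-q(U(s),V)P_{U(s)}(s)\right|+\sum_{U,t}\left|q(U,t)-q(U,V(t))Q_{V(t)}(t)\right|\\&+\sum_U\left|q(U)-\frac{|U|}n\right|+\sum_V\left|q(V)-\frac{|V|}n\right|.\end{aligned}$$

Let $\mathcal U$ be the convex set of functions

$$\begin{aligned}W(s,t)={}&\Big[u(s,V)-\sum_{s'}P_U(s')u(s',V)\Big]+\Big[v(U,t)-\sum_{t'}Q_V(t')v(U,t')\Big]\\&+\Big[\alpha(U)-\sum_{U'}\frac{|U'|}n\alpha(U')\Big]+\Big[\beta(V)-\sum_{V'}\frac{|V'|}n\beta(V')\Big],\end{aligned}$$

where $U=U(s)$, $V=V(t)$, and $u,v,\alpha,\beta$ take values in $[-1,1]$. Then $|W|\le8$ and

$$D(q)=\max_{W\in\mathcal U}E_qW .$$

A maximizer is obtained by letting $u,v,\alpha,\beta$ be the signs of the differences appearing in $D(q)$. This takes time linear in the number of cells.

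**LEMMA 4.2**

If $W\in\mathcal U$ and $y\in Y$, then $|E_yW|\le\iota$.

*Proof*

Given $(i,j)$, the type of $(i,k)$ has distribution $P_i$. The conditional mean of the first bracket is therefore at most $\|P_i-P_U\|_1$ in absolute value. As $i$ is uniform, this bracket contributes at most $\iota_A$. Likewise the second contributes at most $\iota_B$. The last two have mean zero. □

**LEMMA 4.3**

Let $R\ge1$ be an integer and $M=1500\cdot2^R$. Every symmetric distribution $q$ on the cells satisfies

$$E_qc+M\,D(q)\ \ge\ \frac{\mathrm{AJ}(c)}N-\frac{4000}R-M\left(\iota+\frac1n\right).$$

*Proof*

Write $D=D(q)$. Spread the mass of each cell uniformly over its points. This gives a symmetric distribution $y$ on $\Omega$ with $E_yc=E_qc$. It suffices to verify the hypothesis of theorem 4.1 with $\delta=\iota+3D$.

Couple each of the two coordinates of $q(U,V)$ optimally with a class chosen in proportion to its size. This yields a distribution $\xi(U,V)$ with marginals $|U|/n$ and $|V|/n$. Its $\ell_1$-distance from $q(U,V)$ is at most the sum of the last two terms of $D$. Consequently,

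$$\sum_{s,V}\left|q(s,V)-\xi(U(s),V)P_{U(s)}(s)\right|\le D,\qquad\sum_{U,t}\left|q(U,t)-\xi(U,V(t))Q_{V(t)}(t)\right|\le D.\tag{4.3}$$

The second inequality implies $\sum_t\big|q(t)-|t|/N\big|\le D$. The matrix with entries $x_{ij}=n\,\xi(U,V)/(|U||V|)$, for $i\in U$ and $j\in V$, is doubly stochastic.

Let $e_s$ and $e_V$ be the uniform distributions on $s$ and $V$. Let $\mu_t$ be the distribution of $j$ when $(j,l)$ is uniform in $t$. For $j\in V(t)$,

$$\frac{|t|}N\mu_t(j)=\frac{Q_j(t)}n,\qquad\frac{|t|}Ne_{V(t)}(j)=\frac{Q_{V(t)}(t)}n .$$

Thus $\sum_t(|t|/N)\|\mu_t-e_{V(t)}\|_1=\iota_B$, and so $\sum_tq(t)\|\mu_t-e_{V(t)}\|_1\le\iota_B+2D$.

The $(i,j,k)$-marginal of $y$ is $\sum_{s,t}q(s,t)\,e_s(i,k)\,\mu_t(j)$. Replacing $\mu_t$ by $e_{V(t)}$ moves it by at most $\iota_B+2D$. Applying the first inequality of (4.3) moves it by at most $D$ more. The result is

$$\sum_{s,V}\xi(U(s),V)\,P_{U(s)}(s)\,e_s(i,k)\,e_V(j)=\frac{x_{ij}}N,$$

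because $P_{U(s)}(s)=|s|/(|U(s)|(n-1))$. The $(i,j,l)$-marginal is treated in the same way. □

Given $0<\varepsilon<1$ and type systems with $m$ cells, put

$$R=\left\lceil\frac{16000}\varepsilon\right\rceil,\quad M=1500\cdot2^R,\quad\theta(\varepsilon)=\frac\varepsilon{8M},\quad\eta=\frac\varepsilon{72M},\quad J=\left\lceil\frac{\ln 2m}{\eta^2}\right\rceil .$$

The algorithm has three steps.

(**S1**) Let $q_1$ be uniform on the cells.

(**S2**) For $\tau=1,\dots,J$, choose $W_\tau\in\mathcal U$ with $E_{q_\tau}W_\tau=D(q_\tau)$. Put $g_\tau=\bar c+M\bar W_\tau$. Let $q_{\tau+1}$ be proportional to $q_\tau\,(1-\eta g_\tau/(9M))$.

(**S3**) Let $W$ be the average of the $W_\tau$, and let $\ell$ be the minimum of $\bar c+M\bar W$ over the cells. Return

$$c'=\bar c+\tfrac M2(W^T-W),\qquad \mathrm{LB}=N(\ell-M\theta(\varepsilon)).$$

**THEOREM 4.2**

Suppose that $|c|\le 1$, that $c$ is constant on cells, that $\iota\le\theta(\varepsilon)$, and that $n\ge1/\theta(\varepsilon)$. Given the table of types with their sizes, and the cell costs, the algorithm uses $2^{O(1/\varepsilon)}m\log 2m$ operations. Its output satisfies

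$$\mathrm{AJ}(c)-\varepsilon N\ \le\ \mathrm{LB}\ \le\ \mathrm{GLB}(c')\ \le\ \mathrm{AJ}(c).$$

*Proof*

Each iteration takes $O(m)$ operations. The function $c'$ is a reduction, and $c'+MW\ge\ell$ everywhere. Lemma 4.2 gives $E_yc'\ge\ell-M\iota$ for all $y\in Y$. This proves the last two inequalities.

Each $g_\tau$ is symmetric, so each $q_\tau$ is symmetric. Hence $E_{q_\tau}g_\tau=E_{q_\tau}c+MD(q_\tau)$.

We use the multiplicative weights theorem [4, theorem 2.1]. For losses in $[-1,1]$ and $\eta\le1/2$, it states that the average expected loss over $J$ rounds exceeds the average loss of the best of $m$ alternatives by at most $\eta+(\ln m)/(\eta J)$. Since $|g_\tau|\le9M$, it gives

$$\ell\ \ge\ \frac1J\sum_\tau E_{q_\tau}g_\tau-18M\eta .$$

By lemma 4.3 and the choice of parameters, the right side is at least $\mathrm{AJ}(c)/N-3\varepsilon/4$. Finally, $M\theta(\varepsilon)=\varepsilon/8$. □

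### 4.3. CHOOSING THE CLASSES

Suppose the entries of a matrix $\hat A$ are multiples of $1/h$ in $[0,1]$. Call $(\hat a_{ik},\hat a_{ki})$ the *colour* of $(i,k)$. There are at most $\kappa=(h+1)^2$ colours. Every partition into classes defines a type system, in which the type of $(i,k)$ records its colour and the classes of $i$ and $k$.

**LEMMA 4.4**

Let $0<\zeta<1$. A partition with irregularity at most $\zeta$ is reached from the one-class partition in at most $9\zeta^{-2}\ln\kappa$ refinement rounds. A round starting with $K$ classes ends with at most $2^{5\kappa K/\zeta}$ classes, and takes $O(n^2)+(\kappa K/\zeta)^{O(1)}$ operations.

*Proof*

Given $K$ classes, put $d=\kappa K$. Regard $P_i$ as a vector in $\mathbb R^d$, indexed by the colour and the class of $k$. Split each class according to the integer vector $\lfloor3dP_i/\zeta\rfloor$. There are at most $2^{d+3d/\zeta}$ such vectors, which gives the bound on the number of classes. Within a new class, the vectors $P_i$ differ by at most $\zeta/3$ in $\ell_1$.

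Counting, radix sorting and evaluating the irregularity take $O(n^2)+n(d/\zeta)^{O(1)}$ operations. This is within the stated bound, since $nb\le n^2+b^2$.

Let $(i,k)$ be a uniform pair of distinct indices, and let $U_r(i)$ be the class of $i$ after $r$ rounds. The entropy of the colour, conditional on $(U_r(i),U_r(k))$, is nonincreasing in $r$ and lies in $[0,\ln\kappa]$. For some $r\le9\zeta^{-2}\ln\kappa$, it therefore drops by at most $\zeta^2/9$ from $r$ to $r+1$.

The distribution of $U_r(k)$ given $i$ depends only on $U_r(i)$. By the chain rule, conditionally on $U_r(i)$, the mutual information between $U_{r+1}(i)$ and the pair (colour, $U_r(k)$) is at most $\zeta^2/9$.

Take the vectors $P_i$ of the partition $U_r$. By the inequalities of Pinsker and Jensen, their averages over $U_{r+1}(i)$ and over $U_r(i)$ are at mean $\ell_1$-distance at most $\sqrt2\,\zeta/3$. So $U_r$ has irregularity at most $(1+\sqrt2)\zeta/3<\zeta$. □

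### 4.4. THE MAIN RESULTS

**THEOREM 4.3**

Let $0<\varepsilon<1$ and $|c|\le1$. In $2^{O(1/\varepsilon)}n^4\log n$ operations, a deterministic algorithm finds a reduction $c'$ and a number LB with

$$\mathrm{AJ}(c)-\varepsilon n^2\le\mathrm{LB}\le\mathrm{GLB}(c')\le\mathrm{AJ}(c).$$

*Proof*

If $n\ge1/\theta(\varepsilon)$, make every index a class and every pair a type. Then $\iota=0$ and $m=N^2$, so theorem 4.2 applies.

Otherwise $n\le2^{O(1/\varepsilon)}$. Round the costs down to multiples of $1/\lceil1/\varepsilon\rceil$, and solve (2.3) for the rounded costs by a polynomial linear programming algorithm. Return its value and the reduction $\bar c+(W^T-W)/2$. □

**THEOREM 4.4**

There is a function $F(\varepsilon)=\mathrm{tow}(2^{O(1/\varepsilon)})$ with the following property. Given $0<\varepsilon<1$ and any $A,B$, a deterministic algorithm finds, in $2^{O(1/\varepsilon)}n^2+F(\varepsilon)$ operations, a description of a reduction $c'$ with at most $F(\varepsilon)$ splittings, and a number LB, such that

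$$\mathrm{AJ}(A,B)-\varepsilon n^2\rho(A)\rho(B)\ \le\ \mathrm{LB}\ \le\ \mathrm{GLB}(c')\ \le\ \mathrm{AJ}(A,B).$$

*Proof*

Adding constants to the off-diagonal entries of $A$ and $B$ changes $c$ and $\bar c$ by a function of $(i,k)$ plus a function of $(j,l)$. These have the same mean under all $y\in Y$. If either range is zero, the problem is therefore trivial. Otherwise we may shift and scale so that the off-diagonal entries lie in $[0,1]$ and both ranges equal 1.

If $n<1/\theta(\varepsilon/2)$, use theorem 4.3. Every reduction can be written with at most $N$ splittings, by taking the $X^s$ to be matrix units.

Otherwise put $h=\lceil4/\varepsilon\rceil$, and round both matrices down to multiples of $1/h$. The rounded costs satisfy $\hat c\le c\le\hat c+\varepsilon/2$. Apply lemma 4.4 to each rounded matrix with $\zeta=\theta(\varepsilon/2)/2$. This takes $2^{O(1/\varepsilon)}$ rounds and leaves at most $\mathrm{tow}(2^{O(1/\varepsilon)})$ cells, on each of which $\hat c$ is constant.

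Apply theorem 4.2 to $\hat c$ with accuracy $\varepsilon/2$. Keep its LB, and put $c'=\bar c+\frac M2(W^T-W)$. This function is pointwise at least the reduction found for $\hat c$, so $\mathrm{LB}\le\mathrm{GLB}(c')$. Also

$$\mathrm{LB}\ge\mathrm{AJ}(\hat c)-\varepsilon N/2\ge\mathrm{AJ}(c)-\varepsilon N.$$

Finally, $c'$ has the form (2.2). One splitting is $X=A/2$, $Z=B$. There is one more for each facility type $s$, in which $X^s$ is the indicator of $s$, and $Z^s_{jl}=-\frac M2W(s,t)$ for $(j,l)\in t$. The classes and the table $W$ describe all of them. □

This algorithm uses $A$ only through its table of types and the minimum, range and sum of its entries. By corollary 3.1, no scheme of this kind can have tables shorter than a tower.

For fixed small $\varepsilon$, the dependence on $n$ in both theorems is optimal among deterministic algorithms, apart from the logarithm. Suppose an algorithm reads fewer than half the entries of the zero cost array. Setting the unread entries to $-1$ gives $f^*<-N/2$. Its output must then be below $-N/2$, although $\mathrm{AJ}(0)=0$. For theorem 4.4, start with all off-diagonal entries equal to 1, and set the unread entries of $A$ to 0.

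## 5. Consequences for standard test problems

### 5.1. RANDOM INSTANCES

In table 3 of [20], the average gain of the proposed reductions over GLB is at most about 0.4 percent at $n=40$. For bounded distributions, no reduction can make a gain of order $n^2$.

**COROLLARY 5.1**

Draw the off-diagonal entries of $A$ independently from a fixed distribution on $[0,1]$, and those of $B$ from another. Alternatively, draw both matrices in this way above the diagonal and make both symmetric. Then $(\mathrm{AJ}-\mathrm{GLB})/n^2\to0$ in probability.

*Proof*

Fix $h$ and $R$, and round the entries down to multiples of $1/h$. Let $(a,b)$ be the oppositely ordered coupling of the two rounded distributions, and put $z=E\,ab$.

By Hoeffding's inequality, with probability tending to one the colour frequencies of all rows are within $o(1)$ of their limits. Then $\mathrm{GLB}\ge(z-o(1))N$, and the one-class partitions have $\iota=o(1)$.

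Let $(a',b')$ equal $(a,b)$ in the symmetric case, and be an independent copy otherwise. The distribution $q$ of $((a,a'),(b,b'))$ is symmetric, has cost $z$, and has $D(q)=o(1)$. Lemma 4.3 gives $\mathrm{AJ}/N\le z+2/h+4000/R+o(1)$. Since $h$ and $R$ are arbitrary, the result follows. □

### 5.2. GRID DISTANCES

The authors of [20] also asked whether grid distances admit better reductions. Here a gain of order $n^2$ does occur, so the error scale of theorem 4.4 is fine enough to separate the new bound from GLB.

Let $n$ be an odd square. Let $B$ hold the rectilinear distances of a regular $\sqrt n\times\sqrt n$ grid in the unit square. Let $A$ be any symmetric 0–1 matrix with $(n-1)/2$ ones in each row. Write $r_j$ for a median of the distances from $j$, and $\varphi(t)=\min(t,0)$. Then

$$\mathrm{GLB}=\frac{n-1}2\sum_jr_j+\sum_{j\ne l}\varphi(b_{jl}-r_j).$$

The splitting $A_1=A$, $B_1=(b_{jl}-r_l/2)$ gives $c'=a_{ik}(b_{jl}+(r_j-r_l)/2)$. Using the same thresholds $r_j$,

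$$\mathrm{GLB}(c')\ge\frac{n-1}2\sum_jr_j+\sum_{j\ne l}\varphi\Big(b_{jl}-\frac{r_j+r_l}2\Big).$$

By concavity, each unordered pair contributes a nonnegative gain. The gain is $\min(b_{jl}-r_j,\ r_l-b_{jl})$ when $r_j<b_{jl}<r_l$. For large $n$, with $j$ near $(0.4,0.4)$ and $l$ near $(0.1,0.1)$, comparing areas gives $r_j<0.55$ and $r_l>0.7$, while $b_{jl}$ is near $0.6$. The total gain is therefore $\Omega(n^2)$.

For such distances, a nearly best reduction can be found without a tower.

**COROLLARY 5.2**

Let $A$ be arbitrary, and let $B$ be a metric of diameter $\Delta$. Suppose we are given a partition of the locations into $K$ sets of diameter at most $\varepsilon\Delta$. Then a reduction with bound at least $\mathrm{AJ}-3\varepsilon n^2\rho(A)\Delta$ can be found in $2^{O(1/\varepsilon)}K^2n^2\log n$ operations. For planar grids one can take $K=O(\varepsilon^{-2})$.

*Proof*

Normalize $A$ to $[0,1]$ and $\Delta$ to 1. Let the location types be the ordered pairs of the given sets. Replace each distance by the least distance in its type, which lowers it by at most $2\varepsilon$. Use singleton classes for the facilities. Then $\iota=0$ and $m\le NK^2$. Apply theorem 4.2, treating small $n$ as before. □

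In this geometric case, Frieze and Kannan [8] already approximate $f^*$ itself to the same order of accuracy. The corollary adds an explicit reduction.

## 6. Concluding remarks

For fixed $\varepsilon$, the full strength of reduction can be obtained, within $\varepsilon n^2\rho(A)\rho(B)$, in time proportional to that of reading the two matrices. That strength is asymptotically no more than GLB on the random instances of section 5.1, and strictly more on the grid instances of section 5.2.

Three questions remain. First, theorem 4.1 loses $O(1/\log(1/\delta))$ for violation $\delta$ when $n\ge1/\delta$. A loss of $\delta^{\Omega(1)}$ would make theorem 4.3 polynomial in $1/\varepsilon$. Second, the heights of the towers in theorems 3.1 and 4.4 do not match. Third, our stability proof uses the fact that every doubly stochastic matrix extends to a feasible solution. It does not apply as it stands to the higher levels of the reformulation–linearization hierarchy, where a solution at one level need not extend to the next.
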